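# Sharp parameter thresholds for the global convergence of a derivative-free Fischer–Burmeister descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free descent method of Pan and Chen shrinks its step size by a factor $\gamma$, and the weight in its search direction by a factor $\beta$, within a single backtracking loop. We determine which pairs $(\beta,\gamma)$ make it globally convergent on monotone problems, where the Fischer–Burmeister merit function may have unbounded level sets. There are two thresholds. Suppose the mapping is monotone and Lipschitz continuous with a Lipschitz continuous Jacobian. If $\gamma<\beta$, then on every strictly feasible problem over a symmetric cone the iterates are bounded and the merit values tend to zero at a polynomial rate. If $\gamma^2<\beta^3$, the merit values tend to zero on every solvable monotone linear complementarity problem over the non-negative orthant, from every non-negative starting point. Both conditions are necessary: when either one fails, the method diverges on a skew-symmetric problem of the corresponding class in four variables.

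**Keywords:** symmetric cone complementarity problem; Fischer–Burmeister function; derivative-free methods; curvilinear search; global convergence

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$, for instance a product of second-order cones. Given a monotone mapping $F:\mathbb V\to\mathbb V$, we seek $x$ such that

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

The problem is *feasible* if some $x$ has $x,F(x)\in\mathcal K$, and *strictly feasible* if some $x$ has $x,F(x)\in\operatorname{int}\mathcal K$. By a linear complementarity problem (LCP) we mean the case where $\mathcal K=\mathbb R^n_+$ and $F$ is affine. The solutions of (1) are the zeros of the Fischer–Burmeister (FB) merit function

$$\Psi(x):=\psi(x,F(x)),\qquad \psi(x,y):=\tfrac12\big\|(x^2+y^2)^{1/2}-x-y\big\|^2 .$$

Pan and Chen [12] minimize $\Psi$, for second-order cones, with a curvilinear search due to Yamada, Yamashita and Fukushima [16]. Its $l$-th trial step is

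$$-\gamma^l\big(\beta^l\nabla_x\psi+(1-\beta^l)\nabla_y\psi\big),\qquad \beta,\gamma\in(0,1).$$

They show that accumulation points are solutions when $F$ is monotone. To obtain an accumulation point they add the uniform Jordan $P$-property and a further condition on $F$, which together make $\Psi$ coercive. Their test problems, however, are only guaranteed to be monotone and solvable. This suggests a question: does the method converge when $\Psi$ is not coercive, and does the answer depend on $\beta$ and $\gamma$?

The analyses of such methods that we know obtain bounded iterates from bounded level sets. Geiger and Kanzow [6] use strong monotonicity, Qi and Zhang [13] use an $R_0$-property, and Li, Meng and Yang [10] assume a bounded level set of the D-gap function. Strictly feasible monotone problems have been treated by adding a penalty term to the merit function [1,3,16], which makes the level sets bounded. Even this cannot help when the solution set is unbounded. Other Jacobian-free schemes, such as the extragradient method [9], need no coerciveness, but they are not descent methods for $\Psi$.

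In this article we leave both $\Psi$ and the search unchanged. For monotone $F$ with $F$ and $F'$ globally Lipschitz continuous, we prove the following.

- If $\gamma<\beta$ and (1) is strictly feasible, the iterates are bounded and $\Psi(x^k)\to0$ at a polynomial rate. This holds on every symmetric cone and from every starting point (Theorem 4.1).
- If $\mathcal K=\mathbb R^n_+$, $x^0\ge0$ and (1) is feasible, then $\Psi(x^k)\to0$ whenever $\gamma\le\beta^2$. For affine $F$ it suffices that $\gamma^2<\beta^3$ (Theorem 5.1).
- Neither $\gamma<\beta$ nor $\gamma^2<\beta^3$ can be weakened, even to allow equality (Theorem 6.1).

The positive results rest on the trial steps that the search *rejects*. A rejection bounds the pairing of $\nabla_x\psi$ with the change in $F$. We integrate this bound by means of an auxiliary potential, and the potential controls the outward motion of the iterates.

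Throughout, $x\succeq y$ and $x\succ y$ mean $x-y\in\mathcal K$ and $x-y\in\operatorname{int}\mathcal K$. The letters $c,C$ denote positive constants that may change from line to line and never depend on an iteration index. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. Preliminaries

We collect some facts about Euclidean Jordan algebras; see [5]. The unit is $e$, and the multiplication operators $L_vh:=v\circ h$ are self-adjoint. A spectral decomposition $v=\sum_i\lambda_ie_i$ defines $f(v):=\sum_if(\lambda_i)e_i$ for a scalar function $f$. In particular, $v=v_+-v_-$ and $|v|=v_++v_-$. It also gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, and $L_{f(v)}$ acts on $\mathbb V_{ij}$ as multiplication by $(f(\lambda_i)+f(\lambda_j))/2$.

**Lemma 2.1** *Let $v,h\in\mathbb V$.*

(a) *$\|v\circ h\|^2\le\langle v^2,h^2\rangle$.*

(b) *$P(v):=2L_v^2-L_{v^2}$ maps $\mathcal K$ into $\mathcal K$. So does $L_v^{-1}$ if $v\succ0$.*

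(c) *If $v\succeq0$ and $v^2\succeq h^2$, then $v\succeq|h|$.*

(d) *If $f\in C^1(\mathbb R)$, then $v\mapsto f(v)$ is continuously differentiable. Its derivative $\nabla f(v)$ acts on $\mathbb V_{ij}$ as multiplication by the divided difference $f[\lambda_i,\lambda_j]$.*

Part (a) is seen on each Peirce space. The first assertion of (b) is in [5], and the second follows from $L_v^{-1}=\int_0^\infty P(\exp(-sv/2))\,ds$. For (c) see [7], and for (d) see [14].

**Lemma 2.2** ([8]; for second-order cones, [2,3]) *The function $\psi$ is differentiable, and $\nabla\psi$ is globally Lipschitz continuous.*

## 3. Some properties of $\psi$ and an auxiliary potential

For $x,y\in\mathbb V$ we write

$$z:=(x^2+y^2)^{1/2},\qquad r:=x+y-z,\qquad a:=z-y,\qquad b:=z-x,$$

$$p:=\nabla_x\psi(x,y),\qquad q:=\nabla_y\psi(x,y),\qquad D:=\langle p,q\rangle .$$

Direct expansion and Lemma 2.1(c) give

$$x=a+r,\quad y=b+r,\quad z=a+b+r,\quad a\circ b=\tfrac12r^2,\quad 0\preceq a,b\preceq2z. \tag{2}$$

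If $z\succ0$, put $u:=L_z^{-1}r$. Differentiating $z^2=x^2+y^2$ shows that

$$p=b\circ u,\qquad q=a\circ u .$$

The pairs with $z\succ0$ are dense, and all quantities in the next two propositions are continuous in $(x,y)$. We may therefore assume $z\succ0$ in their proofs.

**Proposition 3.1** *With constants depending only on $\mathbb V$, the following hold.*

(a) $(2-\sqrt2)\|r\|\le\|p+q\|\le(2+\sqrt2)\|r\|$.

(b) *$D\ge0$ and $\|r\|^4\le C(\|x\|^2+\|y\|^2)D$. Moreover, $\|p\|,\|q\|\le C\|r\|$.*

(c) *Each of the following quantities is $O(\|r\|^2)$:*

$$\langle x,p\rangle,\qquad \langle b,r\rangle-\langle y,p\rangle,\qquad \langle x,q\rangle+\langle y,p\rangle-\langle x,y\rangle .$$

*Proof* (a) Since $(x+y)^2\preceq2z^2$, we have $\pm(x+y)\preceq\sqrt2z$. Applying $L_z^{-1}$ gives $\pm(u+e)\preceq\sqrt2e$. Hence the spectral values of $e-u$ lie in $[2-\sqrt2,2+\sqrt2]$. Now use $p+q=(z-r)\circ u=L_{e-u}r$.

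(b) By Lemma 2.1(a), (b) and (2),

$$D=\langle L_u^2a,b\rangle\ge\tfrac12\langle u^2,a\circ b\rangle=\tfrac14\langle u^2,r^2\rangle\ge\tfrac14\|r\circ u\|^2. \tag{3}$$

Consequently,

$$\langle r,L_z^{-1}r\rangle=\langle z,u^2\rangle=\langle e,r\circ u\rangle\le C\sqrt D. \tag{4}$$

The left side is at least $c\|r\|^2/\|z\|$, and $\|z\|^2=\|x\|^2+\|y\|^2$. The bounds on $p$ and $q$ follow from (a) and $D\ge0$.

(c) Since $u$ is bounded, $\langle a,p\rangle=\langle b,q\rangle=\frac12\langle r^2,u\rangle=O(\|r\|^2)$. With $x=a+r$ this gives the first claim. The second follows from $\langle b,r\rangle=\langle z,p\rangle=\langle a+y,p\rangle$. Symmetrically, $\langle a,r\rangle=\langle x,q\rangle+O(\|r\|^2)$. The third claim then follows from $\langle x,y\rangle=\langle a+b,r\rangle+\frac32\|r\|^2$. ∎

Part (a) removes the dependence on the dimension from [12, Proposition 3.2]. For symmetric matrices, an inequality of the form (3) goes back to Tseng [15].

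Next we construct a potential whose $y$-gradient is close to $p$ whenever $D$ is small, however large $x$ and $y$ may be. Fix $f_1\in C^1(\mathbb R)$ with $0\le f_1(\lambda)\le\lambda_+$, such that $f_1(\lambda)=0$ for $\lambda\le1$ and $f_1(\lambda)=\lambda$ for $\lambda\ge2$. For $T\ge1$ let

$$f(\lambda):=Tf_1(\lambda/T),\qquad s:=y-x,\qquad W_T(x,y):=\langle x,f(s)\rangle .$$

By Lemma 2.1(d), $s\mapsto f(s)$ is Lipschitz continuous with a constant independent of $T$. Also, $W_T$ is continuously differentiable, with

$$\nabla_yW_T=\nabla f(s)x,\qquad \nabla_xW_T=f(s)-\nabla_yW_T. \tag{5}$$

**Proposition 3.2** *Let $\rho>0$. There are constants $C$, independent of $T$, and $C_T$ such that, whenever $\|r\|<\rho$:*

(a) $|W_T-\langle y,p\rangle|\le C_T$ *and* $|\langle f(s),p\rangle-\langle y,p\rangle|\le C_T$;

(b) $\|\nabla_yW_T-p\|\le C/T+C_TD^{1/4}$;

(c) $|\langle f(s),q\rangle|\le C_TD^{1/4}$.

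*Proof* Note that $D\le C$ and $s=b-a$. Put $m:=(a+b-|s|)/2$, so that $a=s_-+m$ and $b=s_++m$. Since $(a+b)^2=s^2+2r^2$, Lemma 2.1(c) gives $m\succeq0$. By (2), $|s|\circ m+m^2=\frac12r^2$. Pairing this identity with $e$ bounds $\langle|s|,m\rangle$ and $\|m\|$, and so

$$\langle|s|,m\rangle+\|m\|+\big\||s|\circ m\big\|\le C. \tag{6}$$

Furthermore, $|s|+2m=a+b\preceq4z$ and $m^2\preceq Cm$. Thus (4) and Lemma 2.1(a) give

$$\langle|s|,u^2\rangle+\langle a,u^2\rangle+\|m\circ u\|^2\le C\sqrt D. \tag{7}$$

Let $h(\lambda):=\lambda_+-f(\lambda)$. This function is supported in $[0,2T]$ and takes values in $[0,2T]$. Hence $v:=b-f(s)=m+h(s)$ satisfies $\|v\|\le C_T$.

(a) Since $x=s_-+m+r$, we have $W_T=\langle m,f(s)\rangle+\langle r,b-v\rangle$. Here $0\le\langle m,f(s)\rangle\le\langle m,|s|\rangle$, so the first bound follows from (6) and Proposition 3.1(c). The second follows from $f(s)=y-r-v$.

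(b) Use the Peirce decomposition of $s$, with spectral values $\lambda_i$. The multiplier $f[\lambda_i,\lambda_j]$ is bounded, and it vanishes unless $\max\{\lambda_i,\lambda_j\}>T$. Therefore

$$\nabla f(s)s_-=0,\qquad \|\nabla f(s)m\|\le\frac CT\big\||s|\circ m\big\|\le\frac CT .$$

We also have $r=|s|\circ u+(2m+r)\circ u$ and $p=s_+\circ u+m\circ u$. By (3), (5) and (7),

$$\nabla_yW_T-p=\big(\nabla f(s)L_{|s|}-L_{s_+}\big)u+O(T^{-1}+D^{1/4}).$$

The operator in parentheses acts on $\mathbb V_{ij}$ as multiplication by $\frac12\chi(\lambda_i,\lambda_j)$, where

$$\chi(\lambda,\mu):=f[\lambda,\mu](|\lambda|+|\mu|)-\lambda_+-\mu_+ .$$

Clearly $|\chi|\le C(|\lambda|+|\mu|)$. We claim that also $|\chi|\le CT$. By symmetry and the first bound, we may assume $|\lambda|\ge4T$. If $\mu\notin[0,2T]$, then $\chi=0$. Otherwise $|\chi|=|h[\lambda,\mu]|(|\lambda|+|\mu|)\le6T$.

Thus $\chi^2\le CT(|\lambda|+|\mu|)$, and

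$$\big\|\big(\nabla f(s)L_{|s|}-L_{s_+}\big)u\big\|^2\le CT\langle|s|,u^2\rangle\le CT\sqrt D .$$

(c) We have $\langle f(s),q\rangle=\frac12\langle r,r\circ u\rangle-\langle v,L_au\rangle$, and the first term is $O(\sqrt D)$. Since $s_-\circ h(s)=0$, (6) gives

$$\langle v,L_av\rangle=\langle v,m\circ v\rangle+\langle m,s_-\circ m\rangle\le C_T+\langle m,|s|\circ m\rangle\le C_T .$$

The Cauchy–Schwarz inequality for the positive semidefinite operator $L_a$, together with (7), bounds the second term by $C_TD^{1/4}$. ∎

## 4. The descent method and strictly feasible problems

The following assumption is in force from now on. Every monotone affine mapping satisfies it.

**Assumption 4.1** *$F$ is monotone and differentiable, and $F$ and $F'$ are globally Lipschitz continuous.*

An index $k$ indicates evaluation at $(x^k,y^k)$, where $y^k:=F(x^k)$.

**Algorithm 4.1** ([12])

*Step 0.* Choose $x^0\in\mathbb V$, $\sigma\in(0,1/2)$ and $\beta,\gamma\in(0,1)$. Set $k:=0$.

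*Step 1.* Stop if $\Psi_k=0$.

*Step 2.* With $d^k(\alpha):=-\alpha p^k-(1-\alpha)q^k$, find the least integer $l=l_k\ge0$ such that

$$\Psi\big(x^k+\gamma^ld^k(\beta^l)\big)-\Psi_k\le-\sigma\gamma^{2l}\|p^k+q^k\|^2. \tag{8}$$

*Step 3.* Put $t_k:=\gamma^{l_k}$, $\beta_k:=\beta^{l_k}$, $d^k:=d^k(\beta_k)$ and $x^{k+1}:=x^k+t_kd^k$. Increase $k$ by one and return to Step 1.

In [12], Step 0 is printed with the restriction $\gamma>\beta$, whereas the proof of linear convergence and the experiments use $\gamma<\beta$. We impose neither restriction in advance. We assume that the algorithm does not stop, and we set

$$\theta:=\ln\beta/\ln\gamma,\qquad\text{so that}\quad\beta_k=t_k^\theta .$$

The conditions $\gamma<\beta$, $\gamma^2<\beta^3$ and $\gamma\le\beta^2$ become $\theta<1$, $\theta<2/3$ and $\theta\le1/2$, respectively. With $J_k:=F'(x^k)$, define

$$E_k:=D_k+\langle q^k,J_kq^k\rangle\ge D_k>0,\qquad S_k:=\|p^k\|^2+\langle q^k,J_kp^k\rangle .$$

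On the level set $\{\Psi\le\Psi_0\}$ the vectors $p,q$ are bounded. Lemma 2.2 and Assumption 4.1 then give, uniformly in $k$ and in $t,\alpha\in[0,1]$,

$$\Psi(x^k+td^k(\alpha))-\Psi_k=-t\big[(1-\alpha)E_k+\alpha S_k\big]+O(t^2\Psi_k). \tag{9}$$

In particular, $l_k$ is finite. Proposition 3.1(c) also gives

$$\langle x^k,d^k\rangle=(1-\beta_k)\big(\langle y^k,p^k\rangle-\langle x^k,y^k\rangle\big)+O(1). \tag{10}$$

**Lemma 4.1**

(a) *$\Psi_k-\Psi_{k+1}\ge ct_k^2\Psi_k$. If $l_k\ge2$, then $cE_k+\beta_kS_k\le Ct_k\Psi_k$.*

(b) *Suppose that $\Psi_k\not\to0$. Then $\sum_kt_k^2<\infty$, $E_k\to0$, $D_k\ge c(1+\|x^k\|)^{-2}$ and $\|x^k\|\to\infty$. Moreover, for all large $k$,*

$$\langle p^k,y^{k+1}-y^k\rangle\le t_k\Big[\frac{Ct_k-cE_k}{\beta_k}-\frac14\|p^k\|^2\Big]. \tag{11}$$

*Proof* (a) The first inequality follows from (8) and Proposition 3.1(a). For the second, apply (9) to the rejected trial $t=t_k/\gamma$, $\alpha=\beta_k/\beta\le\beta$.

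(b) Since $\Psi_k$ decreases to a positive limit, (a) gives $\sum t_k^2<\infty$. Hence $\beta_k\to0$, and then $E_k\to0$ because $S_k$ is bounded. Proposition 3.1(b) gives the lower bound on $D_k$, which forces $\|x^k\|\to\infty$.

The operator $J_k+J_k^T$ is bounded and positive semidefinite, so $|\langle p^k,(J_k+J_k^T)q^k\rangle|\le C\|p^k\|\sqrt{E_k}$. Therefore

$$-\langle p^k,J_kq^k\rangle\le S_k-\tfrac12\|p^k\|^2+CE_k .$$

Also $y^{k+1}-y^k=t_kJ_kd^k+O(t_k^2)$ and $\langle p^k,J_kp^k\rangle\ge0$. Hence

$$\langle p^k,y^{k+1}-y^k\rangle\le t_k(1-\beta_k)\big[S_k-\tfrac12\|p^k\|^2+CE_k\big]+Ct_k^2 .$$

Insert $S_k\le(Ct_k-cE_k)/\beta_k$. For small $\beta_k$ the term $CE_k$ is absorbed, and (11) follows. ∎

**Theorem 4.1** *Suppose that Assumption 4.1 holds, that (1) is strictly feasible, and that $\gamma<\beta$. For every $x^0\in\mathbb V$, the sequence $\{x^k\}$ is bounded, its accumulation points solve (1), and $\Psi_k=O(k^{-\theta/2})$.*

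*Proof* Let $\bar x\succ0$ and $\bar y:=F(\bar x)\succ0$. By (2), $x^k$ and $y^k$ stay within a bounded distance of $\mathcal K$. Monotonicity therefore gives an $\varepsilon>0$ such that

$$\langle x^k,y^k\rangle\ge\langle\bar y,x^k\rangle+\langle\bar x,y^k\rangle-\langle\bar x,\bar y\rangle\ge\varepsilon\|x^k\|-C. \tag{12}$$

Suppose that $\Psi_k\not\to0$, so that Lemma 4.1(b) applies. Let $W_k:=W_T(x^k,y^k)$, with $T$ to be chosen. From (10), (12) and Proposition 3.2(a),

$$\tfrac12\|x^{k+1}\|^2-\tfrac12\|x^k\|^2\le t_k\big[(1-\beta_k)(W_k-\varepsilon\|x^k\|)+C_T\big].$$

Since $\|x^k\|\to\infty$, for all large $k$ we have

$$W_k\le\tfrac34\varepsilon\|x^k\|\quad\Longrightarrow\quad\|x^{k+1}\|\le\|x^k\|. \tag{13}$$

The segment from $(x^k,y^k)$ to $(x^{k+1},y^{k+1})$ has length $O(t_k)$. Along it, $\psi$, $p$, $q$ and $f(s)$ vary by $O(t_k)$, so $r$ stays bounded and $D=o(1)$. The mean-value theorem, (5) and Proposition 3.2(b) yield

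$$W_{k+1}-W_k\le t_k\langle f(s^k)-p^k,d^k\rangle+\langle p^k,y^{k+1}-y^k\rangle+t_k\big(C/T+o(1)\big).$$

Here $\langle p^k,d^k\rangle\to0$. By Proposition 3.2(a), (c), $\langle f(s^k),d^k\rangle=-\beta_kW_k+o(1)$. The hypothesis $\gamma<\beta$ gives $t_k/\beta_k\to0$. Hence (11) implies

$$W_{k+1}-W_k\le t_k\big[-\beta_kW_k-\tfrac14\|p^k\|^2+C/T+o(1)\big]. \tag{14}$$

If $k$ is large and $W_k\ge\frac14\varepsilon\|x^k\|$, then Proposition 3.2(a) and $\|y^k\|\le C\|x^k\|$ give $\|p^k\|\ge c_0$, with $c_0>0$ independent of $T$. Fix $T$ so that $C/T<c_0^2/4$ in (14). Then, for all large $k$,

$$W_k\ge\tfrac14\varepsilon\|x^k\|\quad\Longrightarrow\quad W_{k+1}\le W_k. \tag{15}$$

Let $U_k:=\max\{\|x^k\|,2W_k/\varepsilon\}$, and let $k$ be large. If the premise of (13) fails, then $\|x^{k+1}\|\le\frac32\|x^k\|\le U_k$. If the premise of (15) fails, then (14) and $|W_k|\le C\|x^k\|+C_T$ give $W_{k+1}\le W_k+o(\|x^k\|)\le\frac12\varepsilon\|x^k\|$. In every case $U_{k+1}\le U_k$. This contradicts $\|x^k\|\to\infty$, and so $\Psi_k\to0$.

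By Proposition 3.1, $\langle x^k,y^k\rangle\le C\|r^k\|(1+\|x^k\|)$. Since $r^k\to0$, (12) shows that $\{x^k\}$ is bounded. Its accumulation points are zeros of $\Psi$.

Finally, boundedness and Proposition 3.1(b) give $E_k\ge c\Psi_k^2$. Since $|S_k|\le C\Psi_k$ and $t_k\le\beta_k$, Lemma 4.1(a) gives $\beta_k\ge c\Psi_k$ when $l_k\ge2$. The same bound is trivial when $l_k\le1$. Thus $\Psi_{k+1}\le\Psi_k-c\Psi_k^{1+2/\theta}$. It follows that $\Psi_{k+1}^{-2/\theta}\ge\Psi_k^{-2/\theta}+c$, which gives the rate. ∎

## 5. Convergence without strict feasibility

In this section $\mathcal K=\mathbb R^n_+$. The term $\varepsilon\|x^k\|$ in (12) is no longer available, and the error $C/T$ in (14) is too large. On the orthant, however, $p$ has an exact primitive in $y$. For scalars $x\ge0$ and $y$, let

$$w(x,y):=\int_0^yp(x,\eta)\,d\eta .$$

**Lemma 5.1** *Let $x\ge0$, $y\in\mathbb R$, $t,\alpha\in[0,1]$ and $d:=-\alpha p-(1-\alpha)q$. With absolute constants:*

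(a) *$x+td\ge0$. If $x\le y$, then $x+td\le(1-t\alpha/8)x$. If $\alpha\le1/2$, then $d\ge-(1-\alpha)y$.*

(b) *$|r|\asymp|\min\{x,y\}|$ and $w\asymp yp\ge0$. If $y\ge0$, then $0\le p\le x$.*

(c) *If $t\le1/2$, then $w(x+td,y)-w(x,y)\le t\,[-c\alpha w(x,y)+CD]$.*

*Proof* The case $y=0$ is trivial. Otherwise

$$p=r\Big(1-\frac xz\Big)=\frac{ry^2}{z(z+x)},\qquad q=r\Big(1-\frac yz\Big),\qquad D=\frac{r^4}{2z^2}.$$

If $y>0$, then $r=2xy/(x+y+z)$ lies between $\frac12\min\{x,y\}$ and $\min\{x,y\}$. Also $p,q\ge0$ and $p+q\le r$, and $p\ge r/4$ when $x\le y$. If $y<0$, then $2y\le r\le y$, $p\le0$ and $q\le r$.

These facts prove (a), and all of (b) except $w\asymp yp$. For that, note that $p(x,\eta)$ has the sign of $\eta$ and

$$|p(x,\eta)|\asymp|\min\{x,\eta\}|\,\frac{\eta^2}{x^2+\eta^2}.$$

On each half-line the right side is non-decreasing in $|\eta|$, and it drops by a factor of at most 8 when $\eta$ is halved. Integration gives $w\asymp yp$.

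For (c), we use $\partial_xp=(1-x/z)^2-ry^2/z^3$. When $y>0$, this derivative is bounded in absolute value by $Cy^3/z^3$, and it tends to 1 as $x/y\to0$. By homogeneity and dominated convergence, there is a $\nu\in(0,1)$ such that $\partial_xw\ge y/2$ whenever $0<x\le\nu y$.

*Case 1: $y<0$.* Here $\partial_xp\ge0$, so $w$ is non-increasing in $x$. Since $d\ge0$, the left side of (c) is non-positive. As $w\asymp y^4/z^2\asymp D$, (c) follows.

*Case 2: $y>0$ and $x\le\nu y$.* Since $d\le-\alpha p$, the left side is at most $-\frac12t\alpha yp$. Now use (b).

*Case 3: $y>0$ and $x>\nu y$.* We have $|d|\le x$ and $x+td\in[x/2,x]$. On this interval $|\partial_xw|\le Cy^4/x^3$. So the left side is at most $Cty^4/x^2$, while $w\asymp y^4/x^2\asymp D$. ∎

If $x^0\ge0$, part (a) shows that all iterates are non-negative. Define

$$\tau_N:=\sum_{k<N}t_k,\qquad R_N:=1+\max_{k\le N}\|x^k\|,\qquad\vartheta:=\max\{\theta,1/2\}.$$

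**Lemma 5.2** *Suppose that $x^0\ge0$, $\theta<1$ and $\Psi_k\not\to0$. After finitely many iterates are discarded, we have $t_k,\beta_k\le1/2$ for all $k$, and:*

(a) $\tau_N=o(R_N^2)$;

(b) $0\le\langle y^k,p^k\rangle\le CR_N^{4\vartheta-2}$ *for $k\le N$;*

(c) $1+\sum_{j\le i<k}t_i\beta_i\ge c(\tau_k-\tau_j)R_N^{-2\vartheta}$ *for $j\le k\le N$.*

*Proof* Now let $W_k:=\sum_iw(x_i^k,y_i^k)$, so that $W_k\asymp\langle y^k,p^k\rangle\ge0$. Change first $x^k$ to $x^{k+1}$, and then $y^k$ to $y^{k+1}$. For large $k$, Lemma 5.1(c) and the Lipschitz continuity of $p$ give

$$W_{k+1}-W_k\le t_k[-c\beta_kW_k+CD_k]+\langle p^k,y^{k+1}-y^k\rangle+Ct_k^2 .$$

Apply Lemma 4.1(b), and absorb $CD_k$ into $-cE_k/\beta_k$. After discarding finitely many iterates, we obtain for $k\le N$ and $R=R_N$

$$W_{k+1}-W_k\le t_k[-c\beta_kW_k+G_k],\qquad G_k:=\frac{C_1t_k-c_1R^{-2}}{\beta_k}. \tag{16}$$

We may take $c\le1$ here. Put $c_2:=c_1/(2C_1)$.

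(a) If $t_k\le c_2R^{-2}$, then $G_k\le-cR^{2\theta-2}$. Otherwise, both $G_k$ and $R^{2\theta-2}$ are at most $Ct_kR^{2\theta}$. In either case $G_k\le R^{2\theta}(Ct_k-cR^{-2})$. Summing (16) over $j\le k<N$ gives

$$c\,\frac{\tau_N-\tau_j}{R_N^2}\le\frac{W_j}{R_N^{2\theta}}+C\sum_{k\ge j}t_k^2 .$$

Let $N\to\infty$, recalling that $R_N\to\infty$, and then let $j\to\infty$.

(b), (c) We have $t_k\le\beta_k^{1/\vartheta}$. If $\beta_k^{1/\vartheta}\le c_2R^{-2}$, then $G_k\le-cR^{2\vartheta-2}$. Otherwise $\beta_k\ge cR^{-2\vartheta}$, and $1/\vartheta\le2$ gives

$$G_k\le C\beta_k\,\beta_k^{1/\vartheta-2}\le C\beta_kR^{4\vartheta-2}.$$

In either case $G_k\le R^{4\vartheta-2}(C\beta_k-cR^{-2\vartheta})$.

By (16), $W_{k+1}$ is then at most a convex combination of $W_k$ and $CR^{4\vartheta-2}$, which proves (b). Summing (16) from $j$ to $k-1$, and using (b) and $W_k\ge0$, proves (c). ∎

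**Theorem 5.1** *Let $\mathcal K=\mathbb R^n_+$ and $x^0\ge0$. Suppose that Assumption 4.1 holds and that (1) is feasible. Then $\Psi_k\to0$ under either of the following conditions:*

(a) $\gamma\le\beta^2$;

(b) *$F$ is affine and $\gamma^2<\beta^3$.*

*Proof* Suppose that $\Psi_k\not\to0$, and discard iterates as in Lemma 5.2. Since $R_N\to\infty$, part (a) of that lemma is contradicted once we show that

$$R_N^2\le C(1+\tau_N)\quad\text{for all large }N. \tag{17}$$

Let $\hat x$ be any feasible point. Lemma 5.1(a) gives $-\langle\hat x,d^k\rangle\le(1-\beta_k)\langle\hat x,y^k\rangle$. Monotonicity and $x^k\ge0$ give

$$\langle\hat x-x^k,y^k\rangle\le\langle\hat x,F(\hat x)\rangle. \tag{18}$$

Together with (10) and Lemma 5.2(b), these yield, for $k\le N$,

$$\tfrac12\|x^{k+1}-\hat x\|^2-\tfrac12\|x^k-\hat x\|^2\le t_k\big[CR_N^{4\vartheta-2}+\langle\hat x,F(\hat x)\rangle\big], \tag{19}$$

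where $C$ does not depend on $\hat x$. Under condition (a) we have $\vartheta=1/2$, and summing (19) proves (17).

It remains to treat $F(x)=Mx+g$ with $1/2<\theta<2/3$. Then $\vartheta=\theta$, and summing (19) gives $\tau_N\ge cR_N^{4-4\theta}$ for large $N$. Since $4-4\theta>2\theta$, Lemma 5.2(c) shows that

$$\sum_kt_k\beta_k=\infty. \tag{20}$$

By Lemma 5.1(b), there is a $Q$ with $|\min\{x_i^k,y_i^k\}|<Q$ for all $i,k$. Thus $y_i^k>-Q$, and Lemma 5.1(a) gives

$$y_i^k\ge Q\quad\Longrightarrow\quad x_i^k<Q\ \text{ and }\ x_i^{k+1}\le(1-t_k\beta_k/8)\,x_i^k. \tag{21}$$

Let $I$ be the set of coordinates that vanish at every feasible point. By convexity, there is a feasible $\bar x$ with $\bar x_i>0$ for all $i\notin I$. We prove (17) in four steps.

*Step 1: coordinates in $I$.* The maximum of $\sum_{i\in I}x_i$ over the feasible set is zero. By linear programming duality, there is a $v\ge0$ with $\langle v,F(x)\rangle\le-\sum_{i\in I}x_i$ for all $x\ge0$. Lemma 5.1(a) gives $\langle v,d^k\rangle\ge\frac12\sum_{i\in I}x_i^k$. Hence

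$$\sum_{k<N}t_k\sum_{i\in I}x_i^k\le2\langle v,x^N-x^0\rangle\le CR_N. \tag{22}$$

*Step 2: coordinates outside $I$.* We claim that $x_i^k\to0$ along the indices $k$ with $y_i^k\ge Q$, if there are infinitely many.

If $y_i^k\ge Q$ for all large $k$, this follows from (20) and (21). Otherwise consider the entrance indices, at which $y_i^{k-1}<Q\le y_i^k$. At these indices $(x_i^k,y_i^k)$ is bounded, so $(x_i^k)^4\le CD_k\to0$. By (21), $x_i^k$ does not increase while $y_i^k$ remains at least $Q$. This proves the claim.

With Lemma 5.1(b), the claim gives $y_i^kp_i^k\le\bar x_iy_i^k+C$ for $i\notin I$. For $i\in I$ we have $y_i^kp_i^k\le x_i^k(y_i^k)_++C$. Thus (10), and (18) with $\hat x=\bar x$, yield

$$\tfrac12\|x^{k+1}\|^2-\tfrac12\|x^k\|^2\le t_k\Big[\sum_{i\in I}x_i^k(y_i^k)_++C\Big]. \tag{23}$$

*Step 3: the iterates move slowly.* Write $R:=R_N$ and $H:=R^{4/3}$. Since $\theta<2/3$, we have $HR^{4\theta-2}=o(R^2)$. We claim that, as $N\to\infty$,

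$$\max\big\{\|x^k-x^j\|:\ j\le k\le N,\ \tau_k-\tau_j\le2H\big\}=o(R). \tag{24}$$

Take a maximizing pair $j,k$. There is an index $j_0\le j$ such that

$$\tau_j-\tau_{j_0}\le2H,\qquad\langle x^{j_0},y^{j_0}\rangle\le CR^{2/3}. \tag{25}$$

Indeed, if $\tau_j\le2H$, take $j_0=0$. Otherwise choose $j_1$ with $H\le\tau_j-\tau_{j_1}\le2H$. Summing the increments of $\frac12\|x^i\|^2$ by means of (10) and Lemma 5.2(b), we get

$$\sum_{j_1\le i<j}t_i(1-\beta_i)\langle x^i,y^i\rangle\le\tfrac12R^2+CHR^{4\theta-2}\le CR^2 .$$

The weights on the left sum to at least $H/2$, so one of these indices satisfies (25).

Every subsequence of the indices $N$ has a further subsequence along which $x^{j_0}/R$ converges, say to $\xi$. Then $\xi\ge0$ and $M\xi\ge0$. Since $M$ is positive semidefinite, (25) gives $\langle\xi,M\xi\rangle=0$ and $\langle g,\xi\rangle\le0$. In particular, $(M+M^T)\xi=0$. Hence $\hat x:=\bar x+R\xi$ is feasible, and

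$$\langle\hat x,F(\hat x)\rangle=\langle\bar x,F(\bar x)\rangle+R\langle g,\xi\rangle\le C .$$

Also $\|x^{j_0}-\hat x\|=o(R)$. Since $\tau_k-\tau_{j_0}\le4H$, summing (19) from $j_0$ shows that $x^j$ and $x^k$ are both within $o(R)$ of $\hat x$. This proves (24).

*Step 4: conclusion.* Fix $\varepsilon>0$, let $N$ be large, and suppose that $y_i^k>\varepsilon R$ for some $k\le N$. By (24) with $j=0$, we must have $\tau_k>2H$. Choose $j$ with $H\le\tau_k-\tau_j\le2H$. By (24) again, the $i$-th component of $F$ is at least $\varepsilon R/2\ge Q$ at all iterates from $j$ to $k$. Then (21) and Lemma 5.2(c) give

$$x_i^k\le C\exp\big(-cR^{4/3-2\theta}\big)\le1/R .$$

Since $\|y^k\|\le CR$, we conclude that $x_i^k(y_i^k)_+\le\varepsilon Rx_i^k+C$ for all $i$ and all $k\le N$.

Insert this in (23), sum, and use (22). For large $N$ the result is

$$R_N^2\le C(1+\tau_N)+C\varepsilon R_N^2,$$

with $C$ independent of $\varepsilon$. A small $\varepsilon$ gives (17). ∎

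**Remark 5.1** A feasible monotone LCP is solvable [4]. For a solvable LCP, the distance from $x$ to the solution set is at most $C\|\min\{x,F(x)\}\|$ whenever this residual is small enough [11]. So, for affine $F$, Theorem 5.1 also shows that the distance from $x^k$ to the solution set tends to zero.

## 6. Sharpness of the thresholds

One family of problems shows that both thresholds are exact. Let $\mathbf n:=(1,1,1)/\sqrt3$, and let $Av:=\mathbf n\times v$ for $v\in\mathbb R^3$. For $\omega\ge1$ and $\kappa\in\{0,1\}$, consider the LCP over $\mathbb R^4_+$ with

$$F(v,\lambda):=\big(\omega Av+(\kappa-\lambda)\mathbf n,\ \langle\mathbf n,v\rangle\big),\qquad (v,\lambda)\in\mathbb R^3\times\mathbb R. \tag{26}$$

Its matrix $J$ is skew-symmetric, and the origin is a solution. For $\kappa=1$, the point $(\mathbf n,1/2)$ is strictly feasible. The idea is that the fast rotation $\omega A$ forces short steps, and hence small weights $\beta_k$. The variable $\lambda$ then decays too slowly to stop $v$ from drifting along $\mathbf n$.

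**Theorem 6.1** *Fix $\sigma\in(0,1/2)$ and $\beta,\gamma\in(0,1)$. Suppose that either*

(a) *$\gamma\ge\beta$ and $\kappa=1$, or*

(b) *$\gamma^2\ge\beta^3$ and $\kappa=0$.*

*Then there are $\omega\ge1$ and $x^0>0$ for which Algorithm 4.1, applied to (26), gives $\inf_k\Psi_k>0$ and $\|x^k\|\to\infty$.*

*Proof* Write $F(v,\lambda)=(\eta,\xi)$ and $\rho:=\omega\|Av\|$. Then $\|A\eta\|=\rho$ and $\|\eta\|^2=\rho^2+(\lambda-\kappa)^2$. Put $\Lambda:=\sqrt{5/\sigma}$ and $\ell(\xi):=\frac32\kappa+\xi^{-1/3}$, and define

$$\Omega:=\{(v,\lambda):\ \xi\ge\xi_0,\ \ \ell(\xi)\le\lambda\le2,\ \ \Lambda\le\rho\le3\Lambda\}.$$

We will choose first $\omega$ and then $\xi_0$ large. In this proof, $c$, $C$ and $O(\cdot)$ depend only on $\sigma,\beta,\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero as $\xi_0\to\infty$ with $\omega$ fixed, uniformly on $\Omega$ and in $k$.

Start at a point with $\xi=\xi_0$, $\lambda=\ell(\xi_0)$ and $\rho=2\Lambda$. On $\Omega$ we have $v_i=\xi/\sqrt3+O(1)$, so this point is positive. We show that the iterates stay in $\Omega$.

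*Step 1: expansions.* For bounded $s$ and large $X$, we have $\psi(X,s)=\psi(s,X)=X^2\varphi(s/X)$, where $\varphi$ is analytic near zero and $\varphi(\epsilon)=\frac12\epsilon^2+O(\epsilon^3)$. Thus

$$\partial_s\psi=s+O(s^2/X),\qquad\partial_X\psi=O(|s|^3/X^2).$$

Moreover, $\psi-\frac12s^2$ and its second derivatives tend to zero as $X\to\infty$, uniformly for bounded $s$. Splitting $p$ and $q$ according to $(v,\lambda)$, we find on $\Omega$ that

$$p_v=O(\xi^{-2}),\quad\tfrac12\lambda\le p_\lambda\le\lambda,\quad q_v=\eta+O(\xi^{-1}),\quad0\le q_\lambda\le C\lambda\xi^{-2}. \tag{27}$$

Since $Jp=(\omega Ap_v-p_\lambda\mathbf n,\langle\mathbf n,p_v\rangle)$ and $\langle\eta,\mathbf n\rangle=\kappa-\lambda$, it follows that

$$E=D\le C\xi^{-2},\qquad S\le C(\lambda^2+\omega\xi^{-2}). \tag{28}$$

Along any trial segment issuing from $\Omega$, the variables $v,\lambda$ change by $O(1)$, and $\eta=O(\omega)$. At all points of such segments, therefore,

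$$2\Psi=\rho^2+(\lambda-\kappa)^2+\lambda^2+o(1). \tag{29}$$

*Step 2: the accepted step.* Let $x^k\in\Omega$. The trial $l=0$ changes $\rho$ by $o(1)$, so by (29) it decreases $\Psi$ by at most $4+o(1)$. But (8) requires a decrease of at least $\sigma\Lambda^2-o(1)=5-o(1)$. Hence $l_k\ge1$ and $\beta_k\le\beta$.

By Step 1, the second derivative of $t\mapsto\Psi(x^k+td^k)$ on $[0,1]$ is at least

$$\omega^2\|Ad_v^k\|^2-o(1)=\omega^2(1-\beta_k)^2\rho_k^2-o(1)\ge c\omega^2 .$$

Together with (28), this gives

$$0\le\Psi_k-\Psi_{k+1}\le Ct_k(\omega\xi_k^{-2}+\beta_k\lambda_k^2)-c\omega^2t_k^2. \tag{30}$$

In particular,

$$\omega t_k\le C(\xi_k^{-2}+t_k^\theta\lambda_k^2). \tag{31}$$

On $\Omega$ we have $\lambda-\kappa\ge\lambda/3$ and $\lambda\ge\xi^{-1/3}$. So (27) also gives

$$ct_k\lambda_k\le\xi_{k+1}-\xi_k\le C,\qquad \tfrac12t_k\beta_k\lambda_k\le\lambda_k-\lambda_{k+1}\le t_k\lambda_k(\beta_k+C\xi_k^{-2}). \tag{32}$$

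Thus $\xi_0\le\xi_{k+1}\le2\xi_k$ and $\lambda_{k+1}\le2$.

*Step 3: the inequality $\lambda\ge\ell(\xi)$ persists.* Suppose first that $\kappa=0$ and $\lambda_k>2\xi_k^{-1/3}$. For large $\omega$, (31) gives $t_k\le1/4$. Then $\lambda_{k+1}\ge\lambda_k/2\ge\ell(\xi_{k+1})$.

In the remaining cases, we claim that $\mu:=t_k\xi_k^2$ is at most $C/\omega$ for large $\omega$. Under (a) we have $\theta\ge1$, and (31) gives $\omega\mu\le C(1+\mu)$. Under (b) we have $\theta\ge2/3$ and $\lambda_k\le2\xi_k^{-1/3}$, and (31) gives $\omega\mu\le C(1+\mu^{2/3})$. Either inequality proves the claim.

Hence $\beta_k\le t_k^{2/3}\le C\omega^{-2/3}\xi_k^{-4/3}$. By (32), for $\omega$ and then $\xi_0$ large,

$$\begin{aligned}\lambda_k-\lambda_{k+1}&\le C\big(\omega^{-2/3}+\xi_0^{-2/3}\big)\xi_k^{-4/3}(\xi_{k+1}-\xi_k)\\&\le\tfrac13(2\xi_k)^{-4/3}(\xi_{k+1}-\xi_k)\le\ell(\xi_k)-\ell(\xi_{k+1}).\end{aligned}$$

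So $\lambda_{k+1}\ge\ell(\xi_{k+1})$ in all cases.

*Step 4: the amplitude $\rho$ persists.* Suppose that $x^0,\dots,x^N\in\Omega$. By (32) and Step 3, $0\le\lambda_0-\lambda_{N+1}\le\xi_0^{-1/3}$. Using (32) again,

$$\sum_{k\le N}t_k\beta_k\lambda_k^2\le4\xi_0^{-1/3},\qquad \sum_{k\le N}t_k\xi_k^{-2}\le C\sum_{k\le N}\xi_k^{-5/3}(\xi_{k+1}-\xi_k)\le C\xi_0^{-2/3}.$$

Summing (30) gives $\Psi_0-\Psi_{N+1}=o(1)$, uniformly in $N$. By (29), $\rho_{N+1}^2=4\Lambda^2+o(1)$. Thus $x^{N+1}\in\Omega$, for a choice of $\xi_0$ that is independent of $N$.

By induction all iterates lie in $\Omega$, where $\Psi\ge\Lambda^2/4$. Lemma 4.1(b) then gives $\|x^k\|\to\infty$. ∎

Theorems 4.1, 5.1 and 6.1 combine into the following characterization.

**Corollary 6.1** *Fix $\sigma\in(0,1/2)$ and $\beta,\gamma\in(0,1)$.*

(a) *Algorithm 4.1 drives $\Psi$ to zero on every strictly feasible problem (1) satisfying Assumption 4.1, from every starting point, if and only if $\gamma<\beta$.*

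(b) *It drives $\Psi$ to zero on every solvable monotone LCP, from every non-negative starting point, if and only if $\gamma^2<\beta^3$.*

**Remark 6.1**

(a) In Theorem 6.1(a), the initial level set of $\Psi$ is unbounded. Nevertheless, Theorem 4.1 applies to the same problem and starting point as soon as $\gamma<\beta$. So that theorem cannot be obtained from boundedness of level sets.

(b) The pairs $(\beta,\gamma)=(0.9,0.8)$ and $(0.9,0.1)$ used for the figures of [12] satisfy both conditions. The pair $(0.5,0.4)$ used for its tables satisfies only the first, and so fails on some solvable monotone LCP. This does not conflict with the computations reported there, which use symmetric matrices.

## 7. Conclusions

Under Assumption 4.1, the curvilinear FB descent method needs neither a coercive merit function nor a penalty term. Its global convergence is instead decided by the ratio $\theta=\ln\beta/\ln\gamma$. The exact condition is $\theta<1$ for the class of strictly feasible symmetric cone problems, and $\theta<2/3$ for the class of solvable monotone LCPs with non-negative starting points.

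Three questions remain open. For feasible nonlinear problems over the orthant, our results leave the range $1/2<\theta<2/3$ undecided. For second-order cones we have no analogue of Theorem 5.1, whose proof uses the exact primitive $w$ and, in part (b), linear programming duality. Finally, we do not know the best exponent in the rate of Theorem 4.1.
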